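\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Identifiability of irregularly observed long memory processes\\ without time stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long memory linear process is observed along a renewal process, and the observation times are not recorded. We prove that the law of the observed values determines the memory parameter and the entire distribution of the gaps between observations. The filter, the innovation law and the gap law are all unknown and nonparametric. The innovations need only a finite variance, and the gaps need only be aperiodic with a finite moment of some positive order. If the filter coefficients are eventually distinct, as in every long memory FARIMA model, the values determine the joint law of values and times. These conclusions hold even when the sampling destroys the long memory. Under polynomial remainder conditions, we deduce strongly consistent estimators of the memory parameter, the gap law and its tail index.
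\end{abstract}

\section{Introduction}

Some time series come with the order of the measurements but without reliable dates. Natural archives are one source of such data \citep{beelaerts}. Any record from which entries have been deleted without trace is another. The dependence seen in these data has two causes, the process and the sampling, and one would like to separate them.

Most of the theory of random sampling assumes that one of the two is partly known. Recorded times allow nonparametric spectral estimation \citep{bardet}. When only the law of the gaps is known, recovering the spectrum is the aliasing problem of \citet{shapiro}. In the same spirit, \citet{dekking} recover the law of a stationary scenery read along a nearest neighbour walk of known law. \citet{barsotti} allow an unknown gap law, for a finite Markov chain in which some transitions are known to be impossible.

For long memory, the usual model is
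\begin{equation}\label{sampled}
Y_k=X_{T_k},\qquad T_0=0,\quad T_k=\Delta_1+\cdots+\Delta_k,
\end{equation}
where $X$ is stationary with memory parameter $d\in(0,1/2)$, the gaps $\Delta_k$ are i.i.d.\ and independent of $X$, and only $Y$ is observed. \citet{pv} found that gaps with a finite mean preserve $d$, while heavier tails can reduce the memory. \citet{prv} showed that Gaussianity is in general lost. For a Gaussian process and Poisson times, \citet{opr} estimate $d$ by the local Whittle method. \citet{op25} asked what can be learned about $X$ from $Y$. For gaps with tail index $\alpha\le1$, they proved that the covariance of $Y$ varies regularly with index $-(1-2d)/\alpha$, and they found the limit law of the sample mean when $X$ is linear. This law is a normal variance mixture, indexed by $\alpha$ and $d$, when $1-2d<\alpha<1$. The limit theorem was carried over to continuous time in \citet{op26}.

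These results suggest that much is lost with the times. The decay of the covariance reveals only the ratio $(1-2d)/\alpha$. When $\alpha<1-2d$, the covariance is summable and the sample mean behaves as under weak dependence. To our knowledge, it has remained open whether $d$ is identifiable when the gap law is unknown and may have an infinite mean.

We show that it is, and that much more is true. Let $X$ be any long memory linear process of the class studied by \citet{op25}. Let the gaps be aperiodic, with a finite moment of some positive order. The moment condition holds in all the regimes of that paper. By Theorem \ref{main}, the law of $Y$ determines $d$ and the whole law of $\Delta_1$. If the coefficients of $X$ are eventually distinct, it determines the law of $(T_k,Y_k)_{k\ge0}$. Thus \emph{every feature of such a model that is identifiable with time stamps is identifiable without them}. Theorem \ref{est} turns this into strongly consistent estimation from one trajectory. We do not obtain rates of convergence.

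The proof extracts from the law of $Y$ certain exact identities, one for each lag $n$, and sums them with weights $w^n$, $w>1$. The sums grow exponentially in the hidden time variable, and the growth rate, as a function of $w$, gives the generating function of the gaps. The identities have three different sources, each related to a classical idea. For Gaussian innovations we use a mixture representation and a ratio limit of Martin boundary type \citep{doob}. For other light-tailed innovations we use cumulants of high order, as in the characterization theory of linear forms \citep{klr} and in non-Gaussian deconvolution \citep{lii}. For heavy-tailed innovations we use the fact that one large innovation reproduces the filter, which is familiar under regular variation \citep{davis}. To avoid all assumptions on the tail, we weight by a truncated exponential, a device related to that of \citet{foss}.

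Section 2 contains the renewal lemma and the Gaussian case. Section 3 states and proves the two theorems. The two lemmas are proved in Section 4.

\section{Sampling from a Gaussian process}

The gaps take values in $\{1,2,\ldots\}$ and have law $F(t)=P(\Delta_1=t)$. We always assume that $F$ is \emph{aperiodic}, meaning that its support has greatest common divisor one. Some convention on the unit of time is unavoidable, since $(X_t)$ observed with gaps $2\Delta_k$ is $(X_{2t})$ observed with gaps $\Delta_k$. For strictly stationary $X$, the sequence $(\Delta_{k+1},Y_k)_{k\ge0}$ is strictly stationary. We shall compare two models, and a tilde marks every object attached to the second.

For $w>1$, define $z=z(w)\in(0,1)$, $\mu$ and $u$ by
\begin{equation}\label{zu}
w\,\E z^{\Delta_1}=1,\qquad \mu=w\,\E(\Delta_1z^{\Delta_1}),\qquad u(t)=\sum_{n\ge0}w^nP(T_n=t).
\end{equation}
The sum is finite because $T_n\ge n$. The function $z(w)$ is continuous and strictly decreasing, with $z(w)\to1$ as $w\downarrow1$. Sequences indexed by $j\ge0$ are extended by zero to $j<0$. If $g_j\to0$ and $x\ne0$, the level set
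$$
I_x(g)=\{j\ge0:\ g_j=x\}
$$
is finite, and $\min I_x(g)\to\infty$ as $x\to0$, with $\min\emptyset=\infty$. The next lemma is the common last step in all three cases.

\begin{lem}\label{renewal}
(i) We have $z^tu(t)\le1$ and $z^tu(t)\to1/\mu$. For every bounded sequence $b$,
$$
z^i(b*u)(i)\to\frac1\mu\sum_{j\ge0}b_jz^j,\qquad\text{as }i\to\infty.
$$
(ii) Let $g$ and $\tilde g$ be real sequences tending to zero, with $g$ not eventually zero. Suppose that, for every $w$ in a nonempty open subinterval of $(1,\infty)$,
\begin{equation}\label{key}
\frac{\sum_{l\in I_x(\tilde g)}\tilde z^{-l}}{\sum_{i\in I_x(g)}z^{-i}}\to R(w)\in(0,\infty)
\end{equation}
as $x\to0$ through the nonzero values of $g$. Then $F=\tilde F$.\\
(iii) If, in (ii), $g_j\sim cj^{-\beta}$ and $\tilde g_j\sim\tilde cj^{-\tilde\beta}$ with $c,\tilde c>0$, then $\beta=\tilde\beta$.\\
(iv) If, in (ii), the $g_j$ are eventually distinct, then there is an integer $h$ such that $\tilde g_{j+h}=g_j$ for all large $j$, and $R(w)=z^{-h}$.
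\end{lem}
\begin{proof}
See Section 4.
\end{proof}

For Gaussian processes we need neither long memory nor any moment of the gaps.

\begin{prop}\label{gauss}
Let $X$ and $\tilde X$ be centered stationary Gaussian sequences whose covariances $r$ and $\tilde r$ tend to zero, with $r$ not eventually zero. If $Y$ and $\tilde Y$ have the same law, then (\ref{key}) holds for $g=r$ and $\tilde g=\tilde r$, and $(T_k,Y_k)_{k\ge0}$ has the same law as $(\tilde T_k,\tilde Y_k)_{k\ge0}$.
\end{prop}
\begin{proof}
We have $r(0)=\tilde r(0)$. Conditioning on $T$ gives
\begin{multline*}
e^{r(0)(s_0^2+s_1^2+s_2^2)/2}\,\E e^{\mathrm i(s_0Y_0+s_1Y_n+s_2Y_{n+m})}\\
=\E\exp\{-s_0s_1r(T_n)-s_0s_2r(T_{n+m})-s_1s_2r(T_{n+m}-T_n)\}.
\end{multline*}
The vectors $(s_0s_1,s_0s_2,s_1s_2)$ cover $(0,\infty)^3$, and $r$ is bounded. By uniqueness of Laplace transforms, the law of $(r(T_n),r(T_{n+m}))$ is the same in the two models. Hence, for $x\ne0$,
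$$
N(x):=\sum_{m\ge0}w^mP(r(T_m)=x)=\sum_{t\in I_x(r)}u(t)=\sum_{t\in I_x(\tilde r)}\tilde u(t).
$$
Lemma \ref{renewal}(i) now gives (\ref{key}) with $R=\tilde\mu/\mu$, and so $F=\tilde F$.

Fix $n$ and $y\ne0$. Since $u(t-s)/u(t)\to z^s$ and $I_y(r)$ is finite,
\begin{align*}
\frac1{N(x)}\sum_{m\ge0}w^mP\big(r(T_n)=y,\ r(T_{n+m})=x\big)
&=\sum_{s\in I_y(r)}P(T_n=s)\frac{\sum_{t\in I_x(r)}u(t-s)}{\sum_{t\in I_x(r)}u(t)}\\
&\to\sum_{s\in I_y(r)}P(T_n=s)z^s
\end{align*}
as $x\to0$ through the nonzero values of $r$. The left-hand side is the same in both models, so the limiting polynomials agree on $0<z<1$. Thus, whenever $P(T_n=s)>0$, we have $r(s)=y$ if and only if $\tilde r(s)=y$. As $n$ and $y\ne0$ are arbitrary, $r=\tilde r$ on the additive semigroup generated by the support of $F$. The conditional law of $Y$ given $T$ is therefore the same in both models.
\end{proof}

\begin{rem}
The assumption that $r$ is not eventually zero cannot be dropped. If $r(t)=0$ for $t>m$, the mass of $F$ on $(m,\infty)$ can be redistributed without changing the law of $Y$. Nor is there an analogue for arbitrary stationary sequences, since $Y$ is itself a stationary sequence observed with gaps equal to one.
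\end{rem}

\begin{rem}
Part of the argument works in continuous time. Let $X$ be centered Gaussian with continuous covariance $r(t)\sim ct^{2d-1}$, and let $\Delta_1$ have any law on $(0,\infty)$. As above, the law of $Y$ determines that of $r(T_n)$. We have $\sum_nw^nP(T_n\in dt)=z^{-t}\nu(dt)$, where $\nu$ is a renewal measure and $\nu[0,t]\sim t/\mu$. Put $\tau=(c/x)^{1/(1-2d)}$. For $0<\eta<1/2$ and small $x>0$, the set $\{t\ge0:r(t)\ge x\}$ contains $[(1-2\eta)\tau,(1-\eta)\tau]$ and lies in $[0,(1+\eta)\tau]$. Therefore
$$
\log\sum_{n\ge0}w^nP(r(T_n)\ge x)\sim (c/x)^{1/(1-2d)}\log\frac1{z(w)},\qquad\text{as }x\downarrow0.
$$
This determines $d$, and it determines $\log z(w)$ up to a constant factor. Hence it determines the law of $\Delta_1$ up to scale.
\end{rem}

\section{Identification and estimation of the sampled linear process}

From now on,
\begin{equation}\label{linear}
X_t=\sum_{j\ge0}a_j\epsilon_{t-j},\qquad a_j\sim Cj^{d-1},\qquad C>0,\quad 0<d<\tfrac12,
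\end{equation}
where the $\epsilon_t$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. We call the model \emph{admissible} if, in addition, $F$ is aperiodic and
\begin{equation}\label{moment}
\E\Delta_1^\delta<\infty\qquad\text{for some }\delta\in(0,1].
\end{equation}
The filter need not be invertible, and its first coefficients may have any signs.

We say that the filter has \emph{no ties} if the $a_j$ are eventually distinct. This is the case for a FARIMA filter $(1-z)^{-d}\vartheta(z)$, where $\vartheta$ is rational without poles in the closed unit disc and $\vartheta(1)>0$. Indeed, then $a_j-a_{j-1}\sim C(d-1)j^{d-2}$.

Until the end of the proof of Theorem \ref{main}, we rescale the innovations so that
\begin{equation}\label{norm}
\max_j|a_j|=\max_j|\tilde a_j|=1.
\end{equation}
We first prepare the heavy-tailed case. The following lemma provides weights under which exactly one innovation is large.

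\begin{lem}\label{jump}
Assume (\ref{linear}), (\ref{norm}) and $\E e^{\lambda|X_0|}=\infty$ for all $\lambda>0$. For small $\lambda>0$ there are functions $W_\lambda\ge0$, depending only on the law of $X_0$, such that\\
(i) $\E W_\lambda(X_0)=1$, and $W_\lambda\to0$ uniformly on compact sets as $\lambda\to0$;\\
(ii) $\E W_\lambda(a_j\epsilon_0)\le a_j^2$ for all $j$;\\
(iii) $\E\big|W_\lambda(X_0)-\sum_{j\ge0}W_\lambda(a_j\epsilon_{-j})\big|\to0$ as $\lambda\to0$.
\end{lem}
\begin{proof}
See Section 4.
\end{proof}

\begin{prop}\label{profile}
Consider two models of the form (\ref{linear}) such that $Y$ and $\tilde Y$ have the same law, and $\E e^{\lambda|Y_0|}=\infty$ for all $\lambda>0$. There are a random index $J$, independent of $(T,Y)$, and a random index $\tilde J$, independent of $(\tilde T,\tilde Y)$, with $a_J\ne0$ and $\tilde a_{\tilde J}\ne0$, such that the sequence
\begin{equation}\label{VZ}
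(V_k,Z_k)_{k\ge1},\qquad V_k=\frac{a_{J+T_k}}{a_J},\qquad Z_k=Y_k-V_kY_0,
\end{equation}
has the same law as its counterpart $(\tilde V_k,\tilde Z_k)_{k\ge1}$.
\end{prop}
\begin{proof}
The weights $W_\lambda$ are the same in both models. Choose a sequence $\lambda\to0$ along which $\E W_\lambda(a_j\epsilon_0)\to\pi_j$ and $\E W_\lambda(\tilde a_j\tilde\epsilon_0)\to\tilde\pi_j$ for every $j$. By Lemma \ref{jump} and dominated convergence, $\pi_j\le a_j^2$ and $\sum_j\pi_j=1$, and likewise for $\tilde\pi$. Let $J$ and $\tilde J$ have laws $\pi$ and $\tilde\pi$.

Fix $v\in\mathbb R^m$ and a continuous function $\chi$ on $\mathbb R^m$ with compact support. Put
$$
\Xi=\chi(Y_1-v_1Y_0,\ldots,Y_m-v_mY_0),\qquad A_j=\{a_{j+T_k}=v_ka_j\ \text{for }1\le k\le m\}.
$$
The coefficient of $\epsilon_{-j}$ in $Y_k-v_kY_0$ is $a_{j+T_k}-v_ka_j$. Fix $T$ and all the other innovations, and let $|\epsilon_{-j}|\to\infty$. On $A_j$ the value of $\Xi$ does not change, and outside $A_j$ it tends to zero. Hence the bounded function $f_j(x)=\E(\Xi\mid\epsilon_{-j}=x)$, defined by integrating out the other variables, tends to $\E(\Xi;A_j)$ as $|x|\to\infty$. Since $W_\lambda\to0$ on compact sets,
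$$
\E\big[W_\lambda(a_j\epsilon_{-j})\,\Xi\big]=\E\big[W_\lambda(a_j\epsilon_0)f_j(\epsilon_0)\big]\to\pi_j\,\E(\Xi;A_j).
$$
Summing over $j$, with parts (ii) and (iii) of Lemma \ref{jump}, we get
$$
\E[W_\lambda(Y_0)\,\Xi]\to\E\big[\chi(Z_1,\ldots,Z_m);\ (V_1,\ldots,V_m)=v\big].
$$
The left-hand side depends only on the law of $Y$. As $(V_1,\ldots,V_m)$ takes countably many values, the limits determine the law of (\ref{VZ}).
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Consider two admissible models such that $Y$ and $\tilde Y$ have the same law.\\
(i) We have $F=\tilde F$ and $d=\tilde d$.\\
(ii) If at least one of the two filters has no ties, then
$$
(T_k,Y_k)_{k\ge0}\overset{\mathcal D}{=}(\tilde T_k,\tilde Y_k)_{k\ge0}.
$$
If moreover $F(1)>0$, then $X$ and $\tilde X$ have the same law.
\end{thm}

\noindent{\bf Proof of Theorem \ref{main}.} We distinguish three cases according to the law of $Y_0$, so that both models always fall in the same case. In each we establish (\ref{key}), which gives (i), and then prove (ii). In (ii) we may assume that $a$ has no ties. Its last assertion follows from the first by conditioning on $\Delta_1=\cdots=\Delta_m=1$. Condition (\ref{moment}) is used only in the third case.

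We use two classical theorems \citep{lukacs}. By Cram\'er's theorem, if a sum of two independent variables is Gaussian, so is each term. By Marcinkiewicz's theorem, a characteristic function which is the exponential of a polynomial is Gaussian.

\medskip
\noindent{\bf Proof when $Y_0$ is Gaussian.} By Cram\'er's theorem, $\epsilon_0$ and $\tilde\epsilon_0$ are Gaussian. Under (\ref{linear}), $r(t)\sim ct^{2d-1}$ with $c>0$ \citep[Proposition 3.2.1]{gks}. Proposition \ref{gauss} and Lemma \ref{renewal}(iii) give both (i) and (ii), whether or not there are ties.

\medskip
\noindent{\bf Proof when $Y_0$ is not Gaussian and $\E e^{\lambda|Y_0|}<\infty$ for some $\lambda>0$.}

\smallskip
\noindent{\bf Step 1: eliminating the innovation laws.} By Jensen's inequality and (\ref{norm}), $\E e^{\lambda|\epsilon_0|}<\infty$. So $\Lambda(s)=\log\E e^{s\epsilon_0}=\sum_{p\ge2}\kappa_ps^p/p!$ is analytic near zero. For small $s$ and $v$,
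$$
\E e^{sX_0+vX_t}=\exp\sum_{i\ge0}\Lambda(sa_{i-t}+va_i).
$$
Differentiate at $s=0$ and average over $t=T_n$. As $\E e^{vX_t}$ does not depend on $t$,
$$
\frac{\E(Y_0e^{vY_n})}{\E e^{vY_0}}=\sum_{i\ge0}c_{n,i}\Lambda'(va_i),\qquad c_{n,i}:=\E a_{i-T_n}.
$$
Since $\sum_i|c_{n,i}a_i|\le\sum_ia_i^2$, we may expand in powers of $v$. This yields
\begin{equation}\label{cum}
\kappa_p\sum_ic_{n,i}a_i^{p-1}=\tilde\kappa_p\sum_l\tilde c_{n,l}\tilde a_l^{p-1},\qquad n\ge0,\quad p\ge2.
\end{equation}
Infinitely many even cumulants $\kappa_p$ are nonzero. Otherwise $\epsilon_0-\epsilon_1$ would be Gaussian by Marcinkiewicz's theorem, and then so would $\epsilon_0$ and $Y_0$ by Cram\'er's theorem. For these $p$, combining (\ref{cum}) with its case $n=0$ gives
$$
\sum_{i,l}c_{n,i}a_i\tilde a_l^2\,|a_i\tilde a_l|^{p-2}=\sum_{i,l}\tilde c_{n,l}\tilde a_la_i^2\,|a_i\tilde a_l|^{p-2}.
$$
The coefficients are absolutely summable, and the numbers $|a_i\tilde a_l|$ accumulate only at zero. Group the terms by the value $x>0$ of $|a_i\tilde a_l|$. The grouped coefficients on the two sides must agree: otherwise, take the largest $x$ at which they differ, divide by $x^{p-2}$ and let $p\to\infty$. After division by $x$, their equality reads
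$$
\sum_{|a_i\tilde a_l|=x}\sgn(a_i)|\tilde a_l|\,c_{n,i}=\sum_{|a_i\tilde a_l|=x}\sgn(\tilde a_l)|a_i|\,\tilde c_{n,l}.
$$
These sums are finite, and $c_{n,i}=0$ for $n>i$. Multiplying by $w^n$ and summing over $n$, we obtain
\begin{equation}\label{G}
G(x):=\sum_{|a_i\tilde a_l|=x}\sgn(a_i)|\tilde a_l|\,(a*u)(i)=\sum_{|a_i\tilde a_l|=x}\sgn(\tilde a_l)|a_i|\,(\tilde a*\tilde u)(l).
\end{equation}

\noindent{\bf Step 2: the dominant terms.} Put $A(z)=\sum_ja_jz^j$. Since $A(z)\to\infty$ as $z\uparrow1$, there is $w_0>1$ such that $A(z)>0$ and $\tilde A(\tilde z)>0$ for $1<w<w_0$. Fix such a $w$. Let $q$ and $\tilde q$ count the coefficients of modulus one in $a$ and $\tilde a$. Choose $\beta\in(0,1)$ which bounds the moduli of all the other coefficients of both filters. Set
$$
\tau(x)=(C/x)^{1/(1-d)},\qquad H(x)=\tau(x)\log(1/z).
$$
Consider the first sum in (\ref{G}) as $x\downarrow0$. Its terms satisfy $|a_i|\ge x$ and $|\tilde a_l|\ge x$, so their number is at most a power of $1/x$. A term with $|\tilde a_l|<1$ has $|a_i|\ge x/\beta$, and therefore $i\le(\beta^{1/(1-d)}+o(1))\tau(x)$. Also, $(a*u)(i)=O(z^{-i})$ and $\beta^{1/(1-d)}<\beta$. Finally, for small $x$, $|a_i|=x$ implies $a_i=x$. It follows that
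\begin{equation}\label{dom}
G(x)=\tilde q\sum_{i\in I_x(a)}(a*u)(i)+O\big(e^{\beta H(x)}\big).
\end{equation}
All elements of $I_x(a)$ equal $(1+o(1))\tau(x)$. So, by Lemma \ref{renewal}(i), along the values of $a$,
\begin{equation}\label{dom2}
G(x)\sim\frac{\tilde qA(z)}\mu\sum_{i\in I_x(a)}z^{-i}=e^{(1+o(1))H(x)}.
\end{equation}
At all other $x$ we have $G(x)=O(e^{\beta H(x)})$. The second sum in (\ref{G}) gives the same statements with the models exchanged.

The ratio $H/\tilde H$ is a constant times a power of $x$, so it has a limit in $[0,\infty]$. Comparing the two estimates along the values of $a$ shows that this limit is at most one. Along the values of $\tilde a$, it is at least one. Hence $H\sim\tilde H$. As $\beta<1$, every sufficiently small positive value of $a$ must then be a value of $\tilde a$. By (\ref{dom2}) and its counterpart, (\ref{key}) holds for $g=a$ and $\tilde g=\tilde a$, with
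$$
R(w)=\frac{\tilde q\,\tilde\mu\,A(z)}{q\,\mu\,\tilde A(\tilde z)}.
$$
Lemma \ref{renewal} proves (i).

\smallskip
\noindent{\bf Step 3: the filter and the innovations.} Suppose that $a$ has no ties. By Lemma \ref{renewal}(iv), $\tilde a_{j+h}=a_j$ for large $j$, and $q\tilde A(z)=\tilde qz^hA(z)$ on an interval. Comparing coefficients gives $q=\tilde q$ and $\tilde a_{j+h}=a_j$ for all $j\in\mathbb Z$. Now (\ref{cum}) becomes
$$
(\kappa_p-\tilde\kappa_p)\,\E\sum_{j\ge0}a_ja_{j+T_n}^{p-1}=0.
$$
Choose $m$ such that $\sum_{j\le m}a_j>0$ and $a_j>0$ for $j>m$. Since $a_{j+t}/a_t\to1$, the sum $\sum_ja_ja_{j+t}^{p-1}$ is positive for all large $t$. Taking $n$ large, we get $\kappa_p=\tilde\kappa_p$ for each $p$. Both innovation laws have exponential moments, so they coincide. Thus $X$ and $\tilde X$ have the same law, which together with $F=\tilde F$ proves (ii).

\medskip
\noindent{\bf Proof when $\E e^{\lambda|Y_0|}=\infty$ for all $\lambda>0$.} By Proposition \ref{profile}, we can place $(J,T,Y)$ and $(\tilde J,\tilde T,\tilde Y)$ on one probability space, each with its own law, so that $V=\tilde V$ and $Z=\tilde Z$ almost surely. It suffices to draw the common sequence (\ref{VZ}), and then each triple from its conditional law. With $\rho=a_J/\tilde a_{\tilde J}$, we have
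\begin{equation}\label{match}
a_{J+T_k}=\rho\,\tilde a_{\tilde J+\tilde T_k},\qquad k\ge0.
\end{equation}

\noindent{\bf Step 1: $\rho$ is a positive constant.} Let $B=\{J=j,\tilde J=l\}$ have positive probability, and let $\rho_B$ be the value of $\rho$ on $B$. As $T_k,\tilde T_k\ge k$, relations (\ref{linear}) and (\ref{match}) show that $\rho_B>0$ and that, on $B$,
\begin{equation}\label{scale}
\frac{T_k}{\tilde T_k^{\gamma}}\to c_B:=\Big(\frac C{\rho_B\tilde C}\Big)^{1/(1-d)},\qquad\gamma=\frac{1-\tilde d}{1-d}.
\end{equation}
The tail $\sigma$-field of $(T_k)$ is trivial by the Hewitt--Savage law. By reverse martingale convergence, $P(B\mid T_k,T_{k+1},\ldots)\to P(B)$ in $L^1$. So the total variation distance between the law of $T_k$ and its law given $B$ tends to zero. The same holds for $\tilde T_k$. Combining this with (\ref{scale}) and the bound $|e^{-sx}-e^{-sy}|\le|\log(x/y)|$, valid for $s,x,y>0$, we find
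$$
\sup_{s>0}\big|\E e^{-sT_k}-\E e^{-sc_B\tilde T_k^\gamma}\big|\to0.
$$
Suppose that $\rho$ is not constant. Then two such events have $c:=c_{B'}/c_B>1$. Writing $\psi(s)=-\log\E e^{-s\Delta_1}$, we deduce
$$
\sup_{s>0}\big|e^{-k\psi(s)}-e^{-k\psi(cs)}\big|\to0.
$$
The choice $k=\lceil1/\psi(s)\rceil$ shows that $\psi(cs)/\psi(s)\to1$ as $s\to0$. Hence $\log\psi(c^{-m})=o(m)$. But $1-\E e^{-s\Delta_1}\le s^\delta\E\Delta_1^\delta$, so (\ref{moment}) gives $\psi(c^{-m})=O(c^{-\delta m})$. This is a contradiction.

\smallskip
\noindent{\bf Step 2: conclusion.} Since $J$ is independent of $T$, and $\tilde J$ of $\tilde T$, relation (\ref{match}) gives, for $x\ne0$,
$$
\sum_{i\in I_x(a)}(\pi*u)(i)=\sum_{n\ge0}w^nP(a_{J+T_n}=x)=\sum_{l\in I_x(\rho\tilde a)}(\tilde\pi*\tilde u)(l),
$$
where $\pi$ and $\tilde\pi$ are the laws of $J$ and $\tilde J$. By Lemma \ref{renewal}(i), (\ref{key}) holds for $g=a$ and $\tilde g=\rho\tilde a$, with $R=\tilde\mu\,\E z^J/(\mu\,\E\tilde z^{\tilde J})$. This proves (i).

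If $a$ has no ties, then $\rho\tilde a_{j+h}=a_j$ for large $j$, and these values are distinct. By (\ref{match}), there is a deterministic $k_0$ such that $\tilde J+\tilde T_k=J+T_k+h$ for $k\ge k_0$. Hence $\Delta_{k+1}=\tilde\Delta_{k+1}$ for $k\ge k_0$. Moreover, $Z=\tilde Z$ implies
$$
Y_k-\tilde Y_k=V_k(Y_0-\tilde Y_0)\to0\qquad\text{a.s.}
$$
So the difference of the stationary sequences $(\Delta_{k+1},Y_k)$ and $(\tilde\Delta_{k+1},\tilde Y_k)$ tends to zero. Shifting any finite block to infinity shows that they have the same law. This proves (ii) and completes the proof of the theorem.\qed

\begin{rem}
We do not know whether (ii) remains true for non-Gaussian innovations when both filters have infinitely many ties.
\end{rem}

We now turn to estimation from $Y_1,\ldots,Y_n$. None of the constants in the following assumptions needs to be known, and $\alpha$ may lie on either side of $1-2d$.

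\begin{thm}\label{est}
(i) There are estimators $\hat d_n$ and $\hat F_n$, based on $Y_1,\ldots,Y_n$ only, such that
$$
\hat d_n\to d,\qquad\sum_{t\ge1}|\hat F_n(t)-F(t)|\to0\qquad\text{a.s.}
$$
in every admissible model with $a_j=Cj^{d-1}(1+O(j^{-\eta}))$ for some $\eta>0$.\\
(ii) There is an estimator of the law of $(T_k,Y_k)_{k\ge0}$ which a.s.\ converges weakly to that law in every such model with no ties.\\
(iii) There is an estimator $\hat\alpha_n$ such that $\hat\alpha_n\to\alpha$ a.s.\ in every model of (i) with $P(\Delta_1>t)=bt^{-\alpha}(1+O(t^{-\eta}))$ for some $b,\alpha,\eta>0$.
\end{thm}

\noindent{\bf Proof of Theorem \ref{est}.} We use the minimum distance method of \citet{wolfowitz}, on a compact set chosen from the data.

\smallskip
\noindent{\bf Step 1: the estimator.} Write a model as $\theta=(d,C,a,F,\mathcal L(\epsilon_0))$. For integers $K\ge4$, let $\Theta_K$ consist of the models with
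\begin{gather*}
K^{-1}\le d\le\tfrac12-K^{-1},\qquad K^{-1}\le C\le K,\qquad|a_0|\le K,\\
|j^{1-d}a_j-C|\le Kj^{-1/K}\quad(j\ge1),\qquad \E\epsilon_0^2\le K,\qquad\E|\epsilon_0|\ge K^{-1},\\
\E\Delta_1^{1/K}\le K,\qquad\gcd\{t\le K:F(t)\ge K^{-1}\}=1.
\end{gather*}
These sets increase, and their union is the class in (i). Give them the topology of coordinatewise convergence for $(d,C,a)$ and weak convergence for the two laws. The moment bounds give tightness of both laws and uniform integrability of $\epsilon_0$. All the constraints, including $\E\epsilon_0=0$, therefore pass to the limit, and $\Theta_K$ is compact and metrizable.

The law of $(T_k,Y_k)_{k\ge0}$ is weakly continuous on $\Theta_K$. Indeed, this is clear when the filter is truncated at a fixed lag, and the $L^2$ error of truncation tends to zero uniformly on $\Theta_K$.

Choose vectors $s^{(m)}\in\mathbb Q^m$ with $\sum_l|s_l^{(m)}|\le m$, so that every rational vector, padded with zeros, occurs in the list. Put
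$$
\Phi_{m,k}=\exp\Big(\mathrm i\sum_{l=1}^ms^{(m)}_lY_{k+l}\Big),\qquad
D_n(\theta)=\sum_{m\ge1}2^{-m}\Big|\frac1n\sum_{k=0}^{n-m}\Phi_{m,k}-\E_\theta\Phi_{m,0}\Big|,
$$
where empty sums are zero. Take the least $K$ such that $\min_{\Theta_K}D_n\le1/\log n$, and let $\hat\theta_n$ be a measurable minimizer of $D_n$ on that set. If there is no such $K$, take a fixed model. The estimators in (i) and (ii) are the corresponding features of $\hat\theta_n$.

\smallskip
\noindent{\bf Step 2: the distance at the true model $\theta_0$.} For $h\ge m$, let $\Phi'_{m,h}$ be obtained from $\Phi_{m,h}$ by keeping only the lags $j\le h-m$ of the filter. It involves only innovations with index greater than $T_m$. Given $T$, it is therefore independent of $\Phi_{m,0}$. The two conditional means depend on disjoint sets of gaps, so $\Phi'_{m,h}$ and $\Phi_{m,0}$ are uncorrelated. Consequently,
$$
|\Cov(\Phi_{m,0},\Phi_{m,h})|\le2m\sigma\Big(\sum_{j>h-m}a_j^2\Big)^{1/2}=O\big(m(h-m+1)^{d-1/2}\big).
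$$
The difference inside the $m$th term of $D_n(\theta_0)$ thus has mean square $O(m^2n^{d-1/2})$, uniformly in $m$. Hence $\E D_n(\theta_0)=O(n^{-2\zeta})$, with $\zeta=(1-2d)/8$.

Take an integer $p>1/\zeta$. By Markov's inequality and the Borel--Cantelli lemma, $D_{k^p}(\theta_0)=O(k^{-p\zeta})$ a.s. For $k^p\le n<(k+1)^p$ we have $|D_n-D_{k^p}|\le2(n-k^p)/n=O(1/k)$. It follows that $D_n(\theta_0)=o(1/\log n)$ a.s.

\smallskip
\noindent{\bf Step 3: consistency.} Let $\theta_0\in\Theta_{K_0}$. By Step 2, almost surely $\hat\theta_n\in\Theta_{K_0}$ and $D_n(\hat\theta_n)\le1/\log n$ for all large $n$. By the triangle inequality and continuity, every limit point $\theta$ of $(\hat\theta_n)$ has $\E_\theta\Phi_{m,0}=\E_{\theta_0}\Phi_{m,0}$ for all $m$. So $Y$ has the same law under $\theta$ and $\theta_0$. Theorem \ref{main} and compactness give (i) and (ii), since weak convergence of laws on the integers implies convergence in total variation.

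For (iii), add $(\alpha,b)$ to $\theta$, and add to $\Theta_K$ the closed constraints $\alpha,b\in[K^{-1},K]$ and $|t^\alpha P(\Delta_1>t)-b|\le Kt^{-1/K}$ for all integers $t\ge1$. As $F$ determines $\alpha$, the same proof applies.\qed

\section{Proofs of Lemmas \ref{renewal} and \ref{jump}}

{\bf Proof of Lemma \ref{renewal}.} (i) By (\ref{zu}), $wz^tF(t)$ is an aperiodic probability law with finite mean $\mu$. The number $z^tu(t)$ is the probability that a renewal process with this gap law visits $t$. It is at most one, and it tends to $1/\mu$ by the renewal theorem of \citet{efp}. The last assertion follows by dominated convergence from
$$
z^i(b*u)(i)=\sum_{j\ge0}b_jz^j\cdot z^{i-j}u(i-j).
$$

(ii) Since $R>0$, the set $I_x(\tilde g)$ is nonempty for all small nonzero values $x$ of $g$. Put $m_x=\max I_x(g)$ and $\tilde m_x=\max I_x(\tilde g)$. Both tend to infinity, and neither depends on $w$. We have
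$$
z^{-m_x}\le\sum_{i\in I_x(g)}z^{-i}\le\frac{z^{-m_x}}{1-z},
$$
and similarly in the second model. So (\ref{key}) gives, for each $w$ in the interval,
\begin{equation}\label{logs}
m_x\log z-\tilde m_x\log\tilde z=O(1).
\end{equation}
Thus $\tilde m_x/m_x$ converges to $\xi=\log z/\log\tilde z$, which therefore does not depend on $w$. By (\ref{zu}),
$$
\E\tilde z^{\,\xi\Delta_1}=\frac1w=\E\tilde z^{\,\tilde\Delta_1}
$$
for an interval of values of $\tilde z$. Hence $\xi\Delta_1$ and $\tilde\Delta_1$ have the same law. Their supports generate the groups $\xi\mathbb Z$ and $\mathbb Z$, so $\xi=1$ and $F=\tilde F$.

(iii) We have $g_{m_x}=x=\tilde g_{\tilde m_x}$ and $m_x\sim\tilde m_x$, which forces $\beta=\tilde\beta$.

(iv) Now $z=\tilde z$. For large $i$ we have $g_i\ne0$ and $I_{g_i}(g)=\{i\}$. Let $E_i=I_{g_i}(\tilde g)-i$. By (\ref{logs}), these sets have a common upper bound for large $i$. By (\ref{key}), $\sum_{k\in E_i}z^{-k}\to R(w)$. If the indicators of the $E_i$ converge pointwise along a subsequence to the indicator of $E$, then dominated convergence gives $\sum_{k\in E}z^{-k}=R(w)$ on an interval. This identity determines $E$ and shows that it is nonempty. So the whole sequence of indicators converges. Pick $h\in E$. Then $h\in E_i$, that is $\tilde g_{i+h}=g_i$, for all large $i$. In turn, $I_{g_i}(\tilde g)=\{i+h\}$ for large $i$, so $R(w)=z^{-h}$.\qed

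\medskip
\noindent{\bf Proof of Lemma \ref{jump}.} For $\lambda>0$ and $L\ge0$, define an even convex function $U$ by
$$
U(0)=U'(0)=0,\qquad U''(x)=e^{\lambda\min(|x|,L)}.
$$
The expectation $\E U(X_0)$ is finite, continuous and increasing in $L$. It equals $\E X_0^2/2$ at $L=0$, and it tends to infinity with $L$ because $\E e^{\lambda|X_0|}=\infty$. For small $\lambda$, take the least $L$ such that $\lambda\E U(X_0)=1$, and put $W_\lambda=\lambda U$. Since $0\le U(x)\le x^2e^{\lambda|x|}$, part (i) holds.

The formula $U(x)=x^2\int_0^1(1-s)U''(sx)\,ds$ shows that $U(cx)\le c^2U(x)$ for $|c|\le1$. By Jensen's inequality and (\ref{norm}), $\E U(\epsilon_0)\le\E U(X_0)$. This proves (ii).

For (iii), note that $U''(x+y)\le U''(x)U''(y)$. Integrating twice gives
\begin{align}
|U(x+y)-U(x)-U(y)|&\le|U'(x)|\,|U'(y)|,\label{u1}\\
U(x+y)&\le U(x)+yU'(x)+U''(x)U(y).\label{u2}
\end{align}
On $[0,\infty)$ we have $U'''\le\lambda U''$ almost everywhere, so $U''\le1+\lambda U'$ and $U'(x)\le x+\lambda U(x)$. Together with $\lambda|x|\le\frac12+\frac12\lambda^2x^2\le\frac12+\lambda^2U(x)$, this gives, for all real $x$,
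\begin{equation}\label{u3}
|U'(x)|\le|x|+\lambda U(x),\qquad U''(x)\le2\big(1+\lambda^2U(x)\big).
\end{equation}
Write $\xi_j=a_j\epsilon_{-j}$ and $S_A=\sum_{j\in A}\xi_j$. If $A$ is finite and $j\notin A$, then $\xi_j$ is centered and independent of $S_A$. By (\ref{u2}), (\ref{u3}) and (ii),
$$
1+\lambda^2\E U(S_A+\xi_j)\le\big(1+\lambda^2\E U(S_A)\big)(1+2\lambda a_j^2).
$$
By induction and Fatou's lemma, $1+\lambda^2\E U(S_A)\le\exp(2\lambda\sum_{j\in A}a_j^2)$ for every set $A$, finite or not. So, for small $\lambda$ and all $A$,
\begin{equation}\label{u4}
\E W_\lambda(S_A)\le3\sum_{j\in A}a_j^2.
\end{equation}
By (\ref{u3}) and (\ref{u4}), $\E|U'(S_A)|\le M$, where $M$ depends neither on $A$ nor on $\lambda$. Hence (\ref{u1}) and independence give
$$
\E\big|U(S_{[j,\infty)})-U(\xi_j)-U(S_{[j+1,\infty)})\big|\le M^2.
$$
Sum this over $j<m$ and multiply by $\lambda$. Bounding the remaining terms by (ii) and (\ref{u4}), we obtain
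$$
\E\Big|W_\lambda(X_0)-\sum_{j\ge0}W_\lambda(\xi_j)\Big|\le\lambda mM^2+4\sum_{j\ge m}a_j^2.
$$
Letting $\lambda\to0$ and then $m\to\infty$ proves (iii).\qed

\end{document}
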